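\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\bG}{\bar{G}}
\newcommand{\bg}{\bar{g}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bQ}{\bar{Q}}

\title{Proving the $N$-step condition for control invariance is easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the linear programming condition of Fiacchini and
Alamir for control invariance of discrete-time linear systems with polyhedral
state and input constraints. Their theorem says that, if the program is feasible
with a nonnegative multiplier matrix, then the convex hull of the first $N$
backward sets of a polyhedral target is control invariant. We prove it in a few
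lines, from one chain of inequalities and the minimality of the convex hull. The
proof needs no Farkas lemma, no duality and no decomposition of the points of
the hull. The same chain shows directly that the implicit polyhedron used in
computations is control invariant. This polyhedron equals the hull when the
state matrix is nonsingular and the target and input sets are nonempty and
bounded. An example shows that the nonnegativity of the multipliers, left
implicit in the original statement, cannot be dropped.
\end{abstract}

\section{Introduction}

Control invariant sets are the standard tool for guaranteeing that constraints
can be met at all future times, see \cite{Bertsekas,BlanchiniMiani}. For a linear
system with polytopic input constraints, the invariance of a polytope can be
tested at its vertices \cite{GutmanCwikel}. If the polytope is given by
inequalities, the same question is coNP-complete \cite{VillanuevaHouska}.
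Tractable sufficient conditions are therefore important in high dimension.

One such condition is the main theorem of Fiacchini and Alamir
\cite[Theorems 1 and 2]{FA18}. It is a linear program (LP) whose feasibility
implies that the convex hull of the first $N$ backward sets of a polyhedron
$\Omega$ is control invariant. The original argument has two parts. The first
shows that $\Omega$ lies in its own $N$-step set. To do so, it lifts $\Omega$ to
a cylinder, restates the inclusion as one between projections, replaces a lifted
set by its inverse image under a possibly singular map, and applies the Farkas
lemma. The second part passes from this inclusion to invariance. It is taken as
known in \cite{FA18}, and is proved without state constraints in
\cite[Proposition 1]{FA17} by splitting a point of the hull into $N$ points and
averaging their inputs.

Later works contain related results. Sadraddini and Tedrake
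\cite[Theorem 1]{ST} obtain a general containment certificate of this type
through LP duality. They also observe that it describes an affine map from one
polytope into another, and that containment follows from this. Wintenberg and
Ozay \cite{WO} build implicit invariant sets for switched affine systems from
$N$-step recurrent sets, which they characterize by an LP with affine feedback.
Anevlavis, Liu, Ozay and Tabuada \cite[Theorem 3.1]{ALOT} obtain control
invariant sets by projecting invariant sets of a linear system that acts on
states and input sequences.

In this paper we prove both parts of the theorem from the definitions, with the
state constraints included. The first part becomes a single substitution,
because the LP solution already contains the inputs that return a point to
$\Omega$. This reading of the certificate is the one found in \cite{ST,WO}. The
second part becomes a single application of the one-step operator to the hull.
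It uses only that this operator preserves inclusions and convexity, the classical
fact behind the vertex test, see \cite{GutmanCwikel} and
\cite[Section 3.2]{VillanuevaHouska}. Neither observation is claimed as new. Our
contribution is the proof made of these two alone, which is the shortest complete
one we know. We also give a short treatment of the remaining theorem of
\cite{FA18}, on the implicit representation of the hull.

\paragraph{Notations}
We write $\N_N=\{1,\dots,N\}$, where $N\ge1$, and $(a,b)$ for the column vector
obtained by stacking $a$ and $b$. Inequalities between vectors or matrices hold
entrywise. The convex hull $\co(S)$ is the smallest convex set containing $S$.
The sizes of the identity matrix $I$ and of the zero blocks follow from the
context.

\section{Problem formulation and preliminary facts}

Consider the system $x^+=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$, and the state,
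input and target sets
\[
X=\{x: Fx\le f\},\qquad U=\{u: Gu\le g\},\qquad \Omega=\{x: Hx\le h\}.
\]
The one-step operator maps a set $S\subseteq\R^n$ to
\[
Q(S)=\{x\in X:\ Ax+Bu\in S \text{ for some } u\in U\}.
\]
By definition, $S$ is a control invariant set contained in $X$ if and only if
$S\subseteq Q(S)$. The operator $Q$ clearly preserves inclusions. It also
preserves convexity: if $S$ is convex, the pairs $(x,u)\in X\times U$ with
$Ax+Bu\in S$ form a convex set, and $Q(S)$ is a linear image of it.

The backward sets of $\Omega$ and their hull are
\begin{equation}\label{eq:Qk}
Q_0=\Omega\cap X,\qquad Q_k=Q(Q_{k-1}),\qquad
\bQ_N=\co\Big(\bigcup_{k=1}^N Q_k\Big).
\end{equation}
Thus $Q_k$ consists of the states that admissible inputs can bring to $\Omega$ in
exactly $k$ steps without leaving $X$. As in \cite{FA18}, we number the inputs
backwards, so that $u_k$ is applied first. A vector $w=(x,u_1,\dots,u_k)$ then
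generates the trajectory $x_0=x$, $x_{j+1}=Ax_j+Bu_{k-j}$, and the requirements
on it are
\begin{equation}\label{eq:rows}
Hx_k\le h,\qquad Gu_i\le g\ \ (i=1,\dots,k),\qquad Fx_j\le f\ \ (j=k,\dots,0).
\end{equation}
Stacked in this order they read $\bG_kw\le\bg_k$, where
\[
\bG_k=\begin{bmatrix}
HA^k & HB & HAB & \cdots & HA^{k-1}B\\
0 & G & 0 & \cdots & 0\\
\vdots & & & \ddots & \\
0 & 0 & 0 & \cdots & G\\
FA^k & FB & FAB & \cdots & FA^{k-1}B\\
FA^{k-1} & 0 & FB & \cdots & FA^{k-2}B\\
\vdots & & & \ddots & \\
FA & 0 & 0 & \cdots & FB\\
F & 0 & 0 & \cdots & 0
\end{bmatrix},\qquad
\bg_k=\begin{bmatrix}h\\ g\\ \vdots\\ g\\ f\\ f\\ \vdots\\ f\\ f\end{bmatrix}.
\]
Hence $x\in Q_k$ if and only if $x$ is the first block of some $w$ with
$\bG_kw\le\bg_k$.

\section{$N$-step condition and invariance of the hull}

We can now state and prove the main theorem of \cite{FA18}. Let
$E=[\,I\ \ 0\ \cdots\ 0\,]\in\R^{n\times(n+Nm)}$ be the matrix that extracts the
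first block, and let $\bH=HE=[\,H\ \ 0\ \cdots\ 0\,]$.

\begin{theorem}\label{th:main}
Suppose that a matrix $T\ge0$ and a square matrix $M$ of order $n+Nm$ satisfy
\begin{equation}\label{eq:LP}
T\bH=\bG_NM,\qquad Th\le\bg_N,\qquad EM=E.
\end{equation}
Then $\bQ_N$ is a control invariant set contained in $X$.
\end{theorem}

\begin{proof}
Let $x\in\Omega$. The vector $w=M(x,0)$ has first block $x$, because $EM=E$, and
\begin{equation}\label{eq:chain}
\bG_Nw=THx\le Th\le\bg_N .
\end{equation}
So $x\in Q_N$, and therefore $Q_0\subseteq Q_N$. Thus $\bQ_N$ contains
$Q_0,\dots,Q_{N-1}$, and applying $Q$ shows that $Q(\bQ_N)$ contains
$Q_1,\dots,Q_N$. Since $Q(\bQ_N)$ is convex, it contains their hull $\bQ_N$.
\end{proof}

Theorem~\ref{th:main} is \cite[Theorem 2]{FA18}. Taking $X=\R^n$, that is,
deleting the rows with $F$, gives \cite[Theorem 1]{FA18}. That paper also assumes
that $A$ is nonsingular and that $\Omega$, $X$ and $U$ contain the origin. These
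assumptions have not been used.

\begin{remark}
It is easy to see why the other steps of the original argument disappear. The
substance of the Farkas lemma is that multipliers exist, and here $T$ is given.
The cylinder and the inverse image serve to prove that suitable inputs exist, and
here they are read off from $M(x,0)$. Finally, an inclusion of $\bQ_N$ in a convex
set can be checked on the sets $Q_k$ that generate it, so no description of its
other points is required.
\end{remark}

\begin{remark}\label{rem:misprints}
Our statement corrects three slips in the printed text of \cite{FA18}. First, the
condition $T\ge0$ appears there in the Farkas lemma from which $T$ comes, but is
not repeated in the theorems. It is necessary, see Example~1. Second, the state
constraints in \cite[(7)]{FA18} carry the input index $j-i$ in place of $k-i$, and
so do those in \cite[(20)]{FA18}. We follow the verbal definition given there and
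the matrix \cite[(16)]{FA18}, which is exactly $\bG_N$. Third, that matrix has
$N+1$ block rows with $F$, while the stated row count includes only $N$.
\end{remark}

\section{Implicit representation and state inclusion}

The proof of the main theorem is complete. In computations, \cite{FA18} replaces
$\bQ_N$ by the set
\begin{equation}\label{eq:S}
\begin{split}
S_N=\Big\{\sum_{k=1}^N z_k:\ \ & w_k=(z_k,v_{k,1},\dots,v_{k,k}),\ \
\bG_kw_k\le\lambda_k\bg_k,\\[-1ex]
&\lambda_k\ge0\ \ (k\in\N_N),\ \ \lambda_1+\dots+\lambda_N=1\Big\},
\end{split}
\end{equation}
for which membership is an LP feasibility problem. Part (a) below is
\cite[Theorem 3]{FA18}. It is an instance of the formulation of Balas
\cite{Balas} for a union of polyhedra, and we prove it by the standard argument,
which avoids the union over subsets of $\N_N$ used in \cite{FA18}. Part (b) shows
that the invariance of $S_N$ needs neither (a) nor its assumptions. Its proof
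shifts the lifted variables, in the spirit of \cite[Theorem 3.1]{ALOT}.

\begin{theorem}\label{th:implicit}
The set $S_N$ contains $\bQ_N$. Moreover:
\begin{itemize}
\item[(a)] if $A$ is nonsingular and $\Omega$ and $U$ are nonempty and bounded,
then $S_N=\bQ_N$;
\item[(b)] if \eqref{eq:LP} holds with $T\ge0$, then $S_N$ is a control invariant
set contained in $X$.
\end{itemize}
\end{theorem}

\begin{proof}
The set $S_N$ is convex, being a linear image of a polyhedron. It contains each
$Q_k$: take $\lambda_k=1$, and $\lambda_j=0$, $w_j=0$ for $j\ne k$. So it contains
$\bQ_N$. Now let $x=\sum_kz_k$ be as in \eqref{eq:S}. Each $w_k$ satisfies
\eqref{eq:rows} with the right-hand sides multiplied by $\lambda_k$.

(a) If $\lambda_k>0$, then $z_k/\lambda_k\in Q_k$. If $\lambda_k=0$, then
$Gv_{k,i}\le0$ forces $v_{k,i}=0$, since otherwise $U$ would contain a half-line.
Then $HA^kz_k\le0$ forces $A^kz_k=0$ in the same way, so $z_k=0$. Hence
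$x=\sum_{\lambda_k>0}\lambda_k(z_k/\lambda_k)\in\bQ_N$.

(b) Put $u=\sum_kv_{k,k}$ and $z_k^+=Az_k+Bv_{k,k}$. Summing the inequalities
$Fz_k\le\lambda_kf$ and $Gv_{k,k}\le\lambda_kg$ gives $x\in X$ and $u\in U$. For
$k\ge2$, removing the first step of the trajectory leaves
\[
\bG_{k-1}(z_k^+,v_{k,1},\dots,v_{k,k-1})\le\lambda_k\bg_{k-1}.
\]
For $k=1$ we have $Hz_1^+\le\lambda_1h$. The vector $M(z_1^+,0)$ has first block
$z_1^+$ and, as in \eqref{eq:chain},
\[
\bG_NM(z_1^+,0)=THz_1^+\le\lambda_1Th\le\lambda_1\bg_N .
\]
So $Ax+Bu=\sum_kz_k^+$ belongs to $S_N$, with weights
$(\lambda_2,\dots,\lambda_N,\lambda_1)$.
\end{proof}

\begin{remark}
In \cite{FA18} these results are applied to a multiple $\alpha\Omega$ of the
target, with $\alpha>0$, which amounts to replacing $h$ by $\alpha h$. Write
$\bg_N=\tilde g+\hat g$ with $\tilde g=(h,0)$. The factor is chosen there as
$\alpha=1/\gamma$, where $\gamma$ is minimized subject to \eqref{eq:LP} with its
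inequality replaced by $Th\le\tilde g+\gamma\hat g$. For $\gamma>0$ this reads
$T(\alpha h)\le\alpha\tilde g+\hat g$. So the same $T$ and $M$ satisfy
\eqref{eq:LP} for $\alpha\Omega$, and the scaled statements are covered as well.
\end{remark}

\section{Numerical examples}

Both examples can be checked by hand. They use the scalar system $x^+=2x+u$ with
$X=\R$, $U=[-1,1]$, $\Omega=[-r,r]$ and $N=1$. With $H=G=(1,-1)$,
\[
\bG_1=\begin{bmatrix}2&1\\-2&-1\\0&1\\0&-1\end{bmatrix},\qquad
\bg_1=\begin{bmatrix}r\\r\\1\\1\end{bmatrix},\qquad
\bH=\begin{bmatrix}1&0\\-1&0\end{bmatrix},\qquad
h=\begin{bmatrix}r\\r\end{bmatrix}.
\]

\subsection{Example 1}

Here we show that Theorem~\ref{th:main} fails without $T\ge0$. For $r=2$, the
matrices
\[
M=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
T=\begin{bmatrix}1&-1\\-1&1\\0&0\\0&0\end{bmatrix}
\]
satisfy \eqref{eq:LP}, with $Th=0$. However $\bQ_1=[-3/2,3/2]$ is not control
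invariant, because every admissible successor of $x=3/2$ is at least $2$.

\subsection{Example 2}

For $r=1/2$, condition \eqref{eq:LP} holds with
\[
M=\begin{bmatrix}1&0\\-2&0\end{bmatrix},\qquad
T=\begin{bmatrix}0&0\\0&0\\0&2\\2&0\end{bmatrix}\ge0 .
\]
The input read off from $M(x,0)$ is $u=-2x$, and Theorem~\ref{th:main} shows that
$\bQ_1=[-3/4,3/4]$ is control invariant.

This example also shows a benefit of avoiding inverse images. The proof in
\cite{FA18} asserts that $P=\{w:\bG_Nw\le\bg_N\}$ and its inverse image $M^{-1}P$
have the same projection on the state space. Here the two projections are
$[-3/4,3/4]$ and $[-1/2,1/2]$. The original argument survives, since it needs only
the inclusion of the second projection in the first. In the proof above the
question does not arise.

\section{Conclusions}

For linear systems with polyhedral constraints, the LP condition of \cite{FA18}
with $T\ge0$ implies control invariance of the hull for two elementary reasons.
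The matrix $M$ supplies inputs that return each point of the target to the target,
and the one-step operator preserves inclusions and convexity. The first of these
also gives the invariance of the implicit set, with no boundedness or
nonsingularity assumption. Such assumptions were used only to identify that set
with the hull.

\begin{thebibliography}{10}

\bibitem{ALOT}
T.~Anevlavis, Z.~Liu, N.~Ozay, and P.~Tabuada.
Controlled invariant sets: implicit closed-form representations and applications.
arXiv:2107.08566, 2021.

\bibitem{Balas}
E.~Balas.
Disjunctive programming: properties of the convex hull of feasible points.
\emph{Discrete Applied Mathematics}, 89:3--44, 1998.

\bibitem{Bertsekas}
D.~P. Bertsekas.
Infinite-time reachability of state-space regions by using feedback control.
\emph{IEEE Transactions on Automatic Control}, 17:604--613, 1972.

\bibitem{BlanchiniMiani}
F.~Blanchini and S.~Miani.
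\emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.

\bibitem{FA17}
M.~Fiacchini and M.~Alamir.
Computing control invariant sets is easy. arXiv:1708.04797, 2017.

\bibitem{FA18}
M.~Fiacchini and M.~Alamir.
Computing control invariant sets in high dimension is easy.
arXiv:1810.10372, 2018.

\bibitem{GutmanCwikel}
P.-O. Gutman and M.~Cwikel.
Admissible sets and feedback control for discrete-time linear dynamical systems
with bounded controls and states.
\emph{IEEE Transactions on Automatic Control}, 31(4):373--376, 1986.

\bibitem{ST}
S.~Sadraddini and R.~Tedrake.
Linear encodings for polytope containment problems. arXiv:1903.05214, 2019.

\bibitem{VillanuevaHouska}
M.~E. Villanueva and B.~Houska.
Verifying control invariance of H-polytopes is coNP-complete.
arXiv:2610.36773, 2026.

\bibitem{WO}
A.~Wintenberg and N.~Ozay.
Implicit invariant sets for high-dimensional switched affine systems.
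In \emph{Proceedings of the 59th IEEE Conference on Decision and Control}, 2020.

\end{thebibliography}

\end{document}
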